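# Worst-case false-positive subnetworks under limited independence of connectome edges

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Subnetwork inference for brain connectomes rests on the premise that noise does not form large dense subnetworks. Chen *and others* (2024) justify this premise for independent edges and subnetworks of $\omega(\sqrt n)$ nodes. We determine how much of it survives when only every $d$ edges are independent. Fix $d\ge2$ and the edge probability $p$, and let $t=\lfloor d/2\rfloor$. We construct exactly $d$-wise independent graphs that contain, with probability tending to one, a clique on order $n^{1/2+1/(2t)}$ nodes. This matches the spectral upper bound of Alon and Nussboim (2008).

More generally, consider subnetworks of density $\gamma>p$ on $k\le cn$ nodes, and put $\Delta=n^{t+1}/\{k(\gamma-p)\}^{2t}$. Their worst-case null probability has exact order $\min(1,\Delta)$ whenever $\Delta\ge\min(1,n^{1+\varepsilon}/k^2)$ for a fixed $\varepsilon>0$. For $d=8,12,\dots$ we also determine the remaining range up to a factor $n^{o(1)}$, away from two points where the exponent jumps. The main tool is a theorem that realizes arbitrary small joint cumulants of edges.

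*Keywords:* Brain connectome; Cumulants; Limited independence; Quasi-clique; Type I error.

## 1. INTRODUCTION

A group comparison of brain connectomes produces one test result for each pair of regions. Single edges are rarely conclusive, so evidence is often pooled over subnetworks (Zalesky *and others*, 2010). The SICERS procedure of Chen *and others* (2024) assesses a subnetwork through its size and density. Their Lemma 2.1 gives an exponentially small bound on the chance that an Erdős–Rényi graph on $n$ nodes contains a dense subnetwork of size $\omega(\sqrt n)$.

The lemma could be strengthened by lowering the size or by weakening the independence assumption. The first direction is well understood: for independent edges and fixed densities, the critical size has order $\log n$ (Arias-Castro and Verzelen, 2014; Balister *and others*, 2019). The second matters because connectome edges are dependent (Chen *and others*, 2020). We ask what can be guaranteed if all dependence among any $d$ edges has been removed, while dependence of higher order is unrestricted.

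The closest earlier work is that of Alon and Nussboim (2008). They observed that traces of low powers of the adjacency matrix keep their expectations under limited independence. This bounds dense subnetworks by order $n^{3/4}$ for $d=4$ and by order $\sqrt n$ for $d\ge\log n$. The same argument gives $n^{1/2+1/(2t)}$ for fixed $d\ge 2t$. Their examples have cliques of linear size for $d=2$ and $p=1/2$. For general fixed $d$ they obtain size $n^{\Omega(1)}$, using a planting lemma restricted to fewer than $\sqrt n$ nodes.

Related results concern spectral sparsification of host graphs with large girth (Doron *and others*, 2020) and general Boolean functions (Benjamini *and others*, 2012). Quiet planting hides a structure from low-degree tests without matching moments exactly (Bandeira *and others*, 2020; Kothari *and others*, 2023). We know of no published construction attaining the spectral bound on clique size for any $d\ge4$.

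We make three contributions. First, we show that the spectral bound has the correct order for every fixed $d$. Thus no bounded order of independence suffices for the conclusion of the SICERS lemma. Second, for $d$ divisible by four we determine the exponent of the worst-case type I error, which is discontinuous at two subnetwork sizes when $d\ge8$. Lastly, we prove a general realization theorem for edge cumulants, based on an Euler-type inequality for gluings of an arbitrary 2-connected graph.

## 2. METHODS

### 2.1. Background: quasi-cliques

Let $G$ be a binary graph on $n$ nodes with edge indicators $A_e$. An indicator may record, for example, that an edge-wise $p$-value is below a cut-off. A node set is a $\gamma$-quasi-clique if its edge density is at least $\gamma$. As in Chen *and others* (2024), $|G[\gamma]|$ denotes the largest size of such a set.

We fix $p\in(0,1)$ and $d\ge2$, and put $t=\lfloor d/2\rfloor$. Positive constants $c,C$ depend only on $p,d$ and may change between occurrences. All statements concern sufficiently large $n$, uniformly in $k$ and $\gamma$.

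### 2.2. The general null model

Let $\mathcal N_d$ be the set of laws under which any $d$ of the indicators are independent Bernoulli($p$) variables. The worst-case type I error of the quasi-clique test is

$$\alpha_d(k,\gamma)=\max_{\mathbb P\in\mathcal N_d}\mathbb P(|G[\gamma]|\ge k),\qquad k\ge2,\quad p<\gamma\le1 .$$

We use the notation

$$\delta=\gamma-p,\qquad \rho=\frac{k\delta}{\sqrt n},\qquad \Delta=\frac{n^{t+1}}{(k\delta)^{2t}}=\frac n{\rho^{2t}}. \tag{2.1}$$

### 2.3. Worst-case type I error

**THEOREM 1.** Fix $\varepsilon>0$. For $2\le k\le cn$ and $p<\gamma\le1$:

- $\alpha_d(k,\gamma)\le C\Delta$.
- If $\Delta\ge\min(1,n^{1+\varepsilon}/k^2)$, then $\alpha_d(k,\gamma)\ge\{1-o(1)\}\min(1,c\Delta)$.

In particular, some law in $\mathcal N_d$ has a clique on at least $cn^{1/2+1/(2t)}$ nodes with probability $1-o(1)$.

The first assertion is the trace bound of Alon and Nussboim; the second is our main result. Its restriction on $\Delta$ cannot be dropped in general, as the next theorem shows.

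**THEOREM 2.** Suppose that $d$ is divisible by four, and fix $\varepsilon>0$. For $k\le cn$ and $\Delta\le1$:

- If $\Delta\le cn/k^2$, then $\alpha_d(k,\gamma)\le C\Delta k/n$. If $\Delta\ge n^{\varepsilon-1}$, then $\alpha_d(k,\gamma)\ge n^{-\varepsilon}\Delta k/n$.
- If $\Delta\le c/n$, then $\alpha_d(k,\gamma)\le C\Delta/n$. In all cases, $\alpha_d(k,\gamma)\ge n^{-\varepsilon}\Delta/n$.

Informally, a dense subnetwork creates an excess of closed walks of length $t$. While $\Delta\gg n/k^2$, the other edges can cancel this excess at each node. While $\Delta\gg1/n$, they can still cancel its total. The worst-case probability drops when each kind of cancellation becomes impossible.

### 2.4. Prescribing joint cumulants of edges

We identify a nonempty edge set $S$ with the graph it spans, and write $v(S)$ for its number of nodes. Define

$$\chi(S)=\begin{cases}0&\text{if $S$ is disconnected},\\ 1&\text{if $S$ is connected and has a cut node},\\ 2&\text{otherwise},\end{cases}\qquad\quad \sigma_S=n^{-\{v(S)-\chi(S)\}/2}.$$

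For a random array $Y=(Y_e)$, write $Y^S=\prod_{e\in S}Y_e$. We use moments and cumulants of distinct edges only.

**THEOREM 3.** Fix $D\ge2$ and $\varepsilon,b,N>0$. Let $(\kappa_S)_{1\le|S|\le D}$ be any real numbers with $\kappa_S=0$ for $|S|=1$ and $|\kappa_S|\le n^{-\varepsilon}\sigma_S$ otherwise. For $n\ge n_0(D,\varepsilon,b,N)$, there is a random array with $|Y_e|\le b$ such that

$$\Big|\mathbb E Y^S-\sum_{\mathcal P}\prod_{B\in\mathcal P}\kappa_B\Big|\le n^{-N},\qquad 1\le|S|\le D,$$

where $\mathcal P$ runs over the partitions of $S$.

No symmetry of the numbers $\kappa_S$ is required. This lets us apply different corrections at different nodes. The proof rests on the following inequality.

**LEMMA 1.** Let $H$ be a graph without isolated nodes. Assign to each edge $a$ of $H$ a perfect matching $\Pi_a$ of a common set of $R$ elements, and suppose that $\bigcup_a\Pi_a$ is connected. For a node $u$, let $o(u)$ be the number of components of $\bigcup_{a\ni u}\Pi_a$. Then

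$$\sum_u o(u)\le\frac R2\{v(H)-\chi(H)\}+\chi(H).$$

The left side counts the nodes that remain when $R$ copies of $H$ are glued in pairs along their edges. When $H$ is a cycle, this is the Euler inequality behind the genus expansion of matrix integrals (see Eynard *and others*, 2015). Our proof for general $H$ is a dimension count in the spirit of Scott (1977).

### 2.5. Hiding a subnetwork

Call an array *admissible* if its entries lie in $[-p,1-p]$. Put $\delta'=\min(2\delta,1-p)$. A *core* is a set of $k$ nodes on whose pairs the array equals $\delta'$. We construct an admissible array that has a core and almost vanishing moments, and then round it to a graph.

A *block* is an edge set with $\chi=2$, that is, a single edge or a 2-connected graph. Every edge set splits uniquely into maximal blocks. A *leaf block* is a maximal block sharing at most one node with the rest. An edge set that is not a block has at least two leaf blocks. Put $m=\lfloor n/3\rfloor$.

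**LEMMA 2.** Fix $\varepsilon,N>0$ and an integer $1\le\ell\le t$. Suppose that $k\le cn$, $\rho\ge1$, $\rho^\ell\le n^{-\varepsilon}k$ and $\rho^t\le n^{1-\varepsilon}$. There is an admissible array $X$ on $m$ nodes that has a core with probability $1-o(1)$. For $1\le|S|\le2t+1$ it satisfies $\mathbb EX^S=\mu_S+O(n^{-N})$, where:

- (a) $\mu_S$ is multiplicative over components. It vanishes if $S$ is a block with at most $t$ edges, or if $S$ has a leaf block with at most $\ell$ edges.
- (b) If $S$ is a block, then $|\mu_S|\le C\sigma_S\rho^{v(S)}/n$.
- (c) If $\chi(S)=1$ and $\mu_S\ne0$, then $v(S)<|S|$ and $|\mu_S|\le C\sigma_S\rho^{v(S)+1}/k$.
- (d) If $S$ is a block with $2t+1$ edges and at least $2t$ nodes, then $\mu_S=0$.

For $\ell=t$, Theorem 3 will cancel all remaining moments except those of $2t$-cycles. These lie exactly at the scale $\sigma_S$ and need a separate construction.

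**LEMMA 3.** Let $t\ge2$ and $|x|\le cn^{t+1}$. There is an admissible array $Z$ on $m$ nodes such that $\mathbb EZ^S=0$ for $1\le|S|\le2t+1$ unless $S$ is a $2t$-cycle, and the sum of $\mathbb EZ^S$ over all $2t$-cycles is $x$.

The final step uses the correction device of Alon *and others* (2003).

**LEMMA 4.** Fix $D$ and suppose that $\rho\ge1$. Let $X$ be an admissible array on $n$ nodes that has a core with probability $\tau$. Suppose that, for every graph $H$ with $1\le|H|\le D$, the average of $\mathbb EX^S$ over the copies $S$ of $H$ is $O(n^{-2D-1})$. Then $\alpha_D(k,\gamma)\ge\{1-o(1)\}\tau$.

Algorithm 1 summarizes the construction for Theorem 1. All proofs are in the Supplementary Material below.

---

**Algorithm 1: A null graph with a dense subnetwork**

*Input:* $n,p,d,k,\gamma$, and $\tau=\min(1,c\Delta)$.

1. Take disjoint node sets $V_1,V_2,V_3$ of size $m$. Set all entries not inside one of them to zero.
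2. On $V_1$, use the array of Lemma 2 with probability $\tau$, and zero otherwise.
3. Independently on $V_2$, use Theorem 3 to produce the opposite moments, except on $2t$-cycles.
4. Independently on $V_3$, use Lemma 3 to cancel the $2t$-cycles.
5. Permute the nodes, round, and correct as in Lemma 4.

*Output:* An exactly $d$-wise independent graph.

---

## 3. APPLICATIONS TO SUBNETWORK INFERENCE

### 3.1. Critical subnetwork sizes

Fix $d\ge4$, $\gamma>p$ and a level $\alpha\in(0,1)$. By Theorem 1, the smallest $k$ for which the rule $|G[\gamma]|\ge k$ has level $\alpha$ over $\mathcal N_d$ satisfies

$$k(\gamma-p)\asymp\alpha^{-1/(2t)}\,n^{1/2+1/(2t)}, \tag{3.1}$$

with constants depending only on $p,d$. Table 1 lists the resulting orders.

**Table 1.** *Order of the critical size for fixed $p$, $\gamma$ and $\alpha$*

| Independence | $d=2,3$ | $d=4,5$ | $d=6,7$ | $d=8,9$ | Full |
|---|---|---|---|---|---|
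| Critical size | $n$ | $n^{3/4}$ | $n^{2/3}$ | $n^{5/8}$ | $\log n$ |

The exponent in the SICERS lemma equals $(k\delta)^2/(4+4\delta/3)$, so that lemma essentially ranks subnetworks by $k\delta$. Equation (3.1) shows that this is also the right quantity for worst-case calibration over $\mathcal N_d$, although its critical value is polynomially larger than $\sqrt n$.

### 3.2. Small error probabilities

Let $d=2t\in\{8,12,\dots\}$, fix $\gamma$, and take $k=\lfloor n^x\rfloor$. Theorems 1 and 2 give

$$\lim_{n\to\infty}\frac{\log\alpha_d(k,\gamma)}{\log n}=\begin{cases}0,&0<x\le\frac12+\frac1d,\\[2pt] t+1-2tx,&\frac12+\frac1d<x<\frac12+\frac1{d-2},\\[2pt] t-(2t-1)x,&\frac12+\frac1{d-2}<x<\frac12+\frac2d,\\[2pt] t-2tx,&\frac12+\frac2d<x<1.\end{cases}$$

For $d=8$, the exponent jumps from $-1/3$ to $-2/3$ at $k=n^{2/3}$. It jumps again from $-5/4$ to $-2$ at $k=n^{3/4}$.

### 3.3. Other tests

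The obstruction applies to every test statistic. Condition the law in the last assertion of Theorem 1 on the presence of its clique. This changes the law by $o(1)$ in total variation. Hence every test of level $\alpha$ over $\mathcal N_d$ has power at most $\alpha+o(1)$ against an alternative that always contains a clique on $cn^{1/2+1/(2t)}$ nodes.

The examples can also be expressed as $p$-value matrices. Given the graph, draw independent values, uniform on $(0,p)$ for edges and uniform on $(p,1)$ for non-edges. Any $d$ of these values are independent and exactly uniform, and thresholding at $p$ returns the subnetwork.

## 4. DISCUSSION

The rarity of dense subnetworks just above size $\sqrt n$ depends on independence of unbounded order. Exact agreement with the Erdős–Rényi model on all sets of $d$ edges gives only the guarantee (3.1).

Our null laws are worst-case constructions, and we do not claim that they describe imaging noise. They do not contradict the validity of a permutation test under exchangeability of participants. They limit what can be concluded from the size and density of a subnetwork together with low-order information about the noise.

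We have not determined the leading constants or allowed $d$ to grow with $n$. Theorem 2 leaves a factor $n^{o(1)}$ and the two transition windows unresolved. When $d$ is not divisible by four, we have not determined the error outside the range of Theorem 1.

## SUPPLEMENTARY MATERIAL

### S1. Upper bounds in Theorems 1 and 2

Let $\mathbf X$ be the symmetric matrix with entries $A_{ij}-p$ and zero diagonal. A polynomial of degree at most $d$ has the same expectation under every law in $\mathcal N_d$. We may therefore compute such expectations with independent edges.

If $|G[\gamma]|\ge k$, averaging gives a $\gamma$-quasi-clique $U$ with exactly $k$ nodes. The unit vector $\mathbf u=\mathbf 1_U/\sqrt k$ then satisfies $\mathbf u^T\mathbf X\mathbf u\ge K$, where $K=(k-1)\delta\ge k\delta/2$. Thus $\operatorname{tr}\mathbf X^{2t}\ge K^{2t}$.

A closed walk contributing to $\mathbb E\operatorname{tr}\mathbf X^{2t}$ uses each of its edges at least twice, so it visits at most $t+1$ nodes. Hence $\mathbb E\operatorname{tr}\mathbf X^{2t}\le Cn^{t+1}$, and Markov's inequality gives $\alpha_d\le C\Delta$.

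Now let $t$ be even and put $R_i=(\mathbf X^t)_{ii}$. We claim that

$$\mathbb ER_i\le Cn^{t/2},\qquad \operatorname{Var}R_i\le Cn^{t-1},\qquad \operatorname{Var}\sum_iR_i\le Cn^t. \tag{S.1}$$

The first bound is the same walk count. For the others, consider two closed walks of length $t$ with nonzero covariance. They share an edge and together use each edge at least twice, so their union is connected and has at most $t$ edges. If the union is a tree, the shared edge is used at least four times, and there are at most $t-1$ edges. In either case the union has at most $t$ nodes. This proves (S.1).

Since $\mathbf X^t$ is positive semidefinite, Jensen's inequality gives

$$\sum_iR_i\ge\sum_{i\in U}R_i\ge\mathbf u^T\mathbf X^t\mathbf u\ge K^t .$$

If $\Delta\le cn/k^2$, then $K^t\ge2k\,\mathbb ER_1$. By Cauchy–Schwarz, $\sum_i(R_i-\mathbb ER_i)^2\ge K^{2t}/(4k)$. By (S.1), this has probability at most $Ckn^t/K^{2t}\le C\Delta k/n$.

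If $\Delta\le c/n$, then $K^t\ge2n\,\mathbb ER_1$. Chebyshev's inequality for $\sum_iR_i$ gives the bound $Cn^t/K^{2t}\le C\Delta/n$. ∎

### S2. Proof of Lemma 1

Work in $\mathbb F_2^R$ with the standard bilinear form. Call a subspace *isotropic* if the form vanishes identically on it. Such a subspace has dimension at most $R/2$.

Let $L_a$ consist of the vectors that are constant on each pair of $\Pi_a$. It is isotropic and has dimension $R/2$. The space $I_u=\bigcap_{a\ni u}L_a$ has dimension $o(u)$, and $\bigcap_aL_a$ has dimension one. We must prove

$$\sum_u(R/2-\dim I_u)\ge\chi(H)(R/2-1). \tag{S.2}$$

Every summand is nonnegative, which settles $\chi(H)=0$. In the other cases, we number the nodes $1,\dots,v$, choose an edge $a_*$ at node 1, and put

$$P_i=L_{a_*}\cap I_1\cap\dots\cap I_i,\qquad 0\le i\le v .$$

The dimensions decrease from $\dim P_0=R/2$ to $\dim P_v=1$.

*Case $\chi(H)=1$.* Choose the numbering so that each node after the first has an earlier neighbor. For each $i$, the spaces $P_{i-1}$ and $I_i$ then lie in a common $L_a$. Therefore

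$$\dim P_{i-1}-\dim P_i=\dim(P_{i-1}+I_i)-\dim I_i\le R/2-\dim I_i .$$

Summing over $i$ gives (S.2).

*Case $\chi(H)=2$.* A block has a numbering in which $a_*=\{1,v\}$ is an edge and every other node has both an earlier and a later neighbor (Lempel *and others*, 1967). Put

$$Q_i=L_{a_*}\cap I_i\cap\dots\cap I_v,\qquad 1\le i\le v+1 .$$

Let $I_i^-$ and $I_i^+$ be the intersections of the $L_a$ over the edges from $i$ to earlier and to later nodes, respectively. At the ends, set $I_1^-=I_v^+=L_{a_*}$. These spaces are isotropic, and

$$I_i=I_i^-\cap I_i^+,\qquad P_{i-1}\subset I_i^-,\qquad Q_{i+1}\subset I_i^+ .$$

It follows that $(P_{i-1}+I_i)\cap(Q_{i+1}+I_i)=I_i$. Any two of $P_{i-1}$, $Q_{i+1}$ and $I_i$ lie in a common isotropic space, namely $L_{a_*}$, $I_i^-$ or $I_i^+$. The sum of all three is therefore isotropic, and

$$\begin{aligned}(\dim P_{i-1}-\dim P_i)+(\dim Q_{i+1}-\dim Q_i)&=\dim(P_{i-1}+Q_{i+1}+I_i)-\dim I_i\\&\le R/2-\dim I_i .\end{aligned}$$

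On summing over $i$, each difference on the left telescopes to $R/2-1$. ∎

### S3. Proof of Theorem 3

Constants in this section depend only on the fixed parameters of the theorem. We use three standard facts (Janson, 1997; Peccati and Taqqu, 2011).

- Joint cumulants are multilinear and add over independent arrays. A moment is the sum, over partitions, of products of cumulants.
- The joint cumulant of monomials in independent standard Gaussians is the number of pairings of their factors that pair only equal variables and connect all the monomials.
- A polynomial $F$ of degree at most $D$ in Gaussians satisfies $\|F\|_q\le(q-1)^{D/2}\|F\|_2$ for $q\ge2$.

*Step 1: an approximate solution.* Suppose that $|\kappa_S|\le\theta\sigma_S$ with $0<\theta\le1$. We construct a centered array of Gaussian polynomials of degree at most $D$ such that

$$\|Y_e\|_2\le C\theta^{1/(4D)},\qquad |\operatorname{cum}(Y_e:e\in T)-\kappa_T|\le C\theta^{3/2}\sigma_T\quad(2\le|T|\le D). \tag{S.3}$$

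By adding independent arrays, it suffices to treat the case where $\kappa$ is supported on the copies of one graph $H$. Let $H$ have $h\ge2$ edges and $v$ nodes. Orient its edges and distinguish one edge $a_0$. For each copy $S$, fix an isomorphism $\phi_S:H\to S$.

Take independent standard Gaussians $g^a_{ij}$, indexed by the edges $a\ne a_0$ of $H$ and the ordered pairs $i\ne j$. With $\lambda=\theta^{1/(4D)}$, define

$$Y_{\{i,j\}}=\lambda\sum_{a\ne a_0}(g^a_{ij}+g^a_{ji})+\lambda^{1-h}\sum_{S:\ \phi_S(a_0)\in\{(i,j),(j,i)\}}\kappa_S\prod_{a\ne a_0}g^a_{\phi_S(a)} . \tag{S.4}$$

Call the terms of the first sum *legs* and those of the second sum *faces*. A face has coefficient at most $\theta^{3/4}n^{-\{v-\chi(H)\}/2}$ in absolute value. Each entry contains at most $Cn^{v-2}$ faces, and their monomials are distinct and hence orthonormal. This proves the first bound in (S.3).

Expand the cumulant on $T$ by choosing a leg or a face at each $e\in T$, together with a connected pairing. Let $r$ be the number of faces. Legs at distinct edges are different variables, so every leg is paired with a factor of a face. In particular, $r=0$ contributes nothing.

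If $r=1$, all factors of the face are paired with legs. The face must then be the one indexed by $S=T$, and the contribution is exactly $\lambda^{1-h}\kappa_T\lambda^{h-1}=\kappa_T$.

*Step 2: terms with $r\ge2$.* Regard each face $f$ as a copy of $H$, with *slots* $(f,a)$ for its edges and *corners* $(f,u)$ for its nodes. A slot is *open* if $a=a_0$ or if it is paired with a leg. Open slots correspond bijectively to the edges of $T$. Every other slot $(f,a)$ is paired with a slot $(f',a)$, and these pairs connect all the faces.

For each such pair, identify $(f,u)$ with $(f',u)$ at both ends $u$ of $a$. All corners in a resulting class are mapped to the same node. Call a class *interior* if none of its corners is an end of an open slot, and let $I$ be the number of interior classes. The other classes are mapped to nodes of $T$.

There are boundedly many pairing patterns. Each is realized by at most $Cn^I$ terms, and so contributes at most

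$$C\theta^{3/2}\,n^{I-r\{v-\chi(H)\}/2}.$$

Thus (S.3) follows if every realized pattern satisfies

$$2I+v(T)-\chi(T)\le r\{v-\chi(H)\}. \tag{S.5}$$

Fix a realization. For each node $x$ of $T$, choose a non-interior class $\beta(x)$ mapped to $x$.

Suppose first that $\chi(T)=2$. Take two copies of the pattern and pair each open slot with its duplicate. For each edge of $H$ this gives a perfect matching of the $2r$ faces, and the union of these matchings is connected. There are at least $2I+v(T)$ classes of corners. Lemma 1 bounds their number by $r\{v-\chi(H)\}+2$, which is (S.5).

Suppose next that $\chi(T)\le1$. Split $T$ into nonempty edge sets $T_1,T_2$ sharing exactly $\chi(T)$ nodes. Arrange $2j$ copies of the pattern in a circle. Join consecutive copies by pairing corresponding open slots, using alternately the slots of $T_1$ and those of $T_2$. This again gives perfect matchings with connected union.

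Each interior class yields $2j$ classes. If $x$ is not the shared node, all open slots at $\beta(x)$ belong to the same $T_i$, so $\beta(x)$ yields $j$ classes. Lemma 1 gives

$$2jI+j\{v(T)-\chi(T)\}\le jr\{v-\chi(H)\}+2 .$$

Dividing by $j$ and letting $j\to\infty$ proves (S.5).

*Step 3: iteration and truncation.* Start with $\theta=n^{-\varepsilon}$. For large $n$, the error in (S.3) is at most $\theta^{4/3}\sigma_T$. Apply Step 1 to the negative of this error, add the resulting independent array, and repeat. After boundedly many rounds, all cumulant errors are at most $n^{-N-1}$. The moment errors are then $O(n^{-N-1})$, and $\|Y_e\|_2\le Cn^{-\varepsilon/(4D)}$.

By the moment inequality above, $\mathbb P(|Y_e|>b)$ decreases faster than every power of $n$. By Hölder's inequality, replacing $Y_e$ with $Y_e\mathbf 1(|Y_e|\le b)$ changes each moment by $O(n^{-N-1})$. ∎

### S4. Proof of Lemma 2

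*Step 1: labels.* Put $b=\min(p,1-p)$ and $J=\lceil b^{-(2t+1)}\rceil$. Let $\omega_0=1$ and $\omega_1=\dots=\omega_J=-J^{-1/(2t+1)}$. Then $|\omega_s|\le b$ for $s\ge1$, and

$$\sum_{s=0}^J\omega_s^{2t+1}=0. \tag{S.6}$$

Mark each of the $m$ nodes independently with probability $\pi$. A marked node receives a label $(s,y)$ with independent coordinates. Here $s$ is uniform on $\{0,\dots,J\}$, and $y\in\{1,-b\}$ has mean zero. Write $z_i$ for the state of node $i$, which is either "unmarked" or its label.

Choose $\pi$ so that the expected number of nodes labeled $(0,1)$ is $2k$. Then $\pi\asymp k/n$, and $\pi\le1/2$ when $k\le cn$.

Set $W_{ij}=\delta'\omega_sy_iy_j$ if both nodes are marked and have the same first coordinate $s$. Otherwise set $W_{ij}=0$. This array is admissible, and $\mathbb E(W_{ij}\mid z_i)=0$. Since $k\ge\sqrt n$, the nodes labeled $(0,1)$ contain a core with probability $1-o(1)$. Balancing positive and negative planted parts is a device also used by Kothari *and others* (2023).

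*Step 2: conditional cumulants.* We define numbers $\kappa_B(z)$, each depending only on the states of the nodes of $B$, and write

$$M_S(z)=\sum_{\mathcal P}\prod_{B\in\mathcal P}\kappa_B(z),\qquad \mu_S=\mathbb EM_S(z).$$

For a single edge, put $\kappa_{\{e\}}=W_e$. For $|B|\ge2$, put $\kappa_B=0$ unless $B$ is a block with at most $t$ edges. For these blocks we proceed by induction on $|B|$. The quantity $M'_B=M_B-\kappa_B$ involves only smaller sets.

- If two or more nodes of $B$ are marked, put $\kappa_B(z)=0$.
- If $i$ is the only marked node, put $\kappa_B(z)=-(1-\pi)^{1-v(B)}\,\mathbb E(M'_B\mid z_i)$ when $|B|\le\ell$, and zero otherwise.
- If no node is marked, let $\kappa_B(z)$ be the constant that makes $\mathbb EM_B=0$.

For a block with at most $\ell$ edges, the second rule gives $\mathbb E(M_B\mid z_i)=0$ at each marked state of any node $i$ of $B$. The third rule then gives it at the unmarked state. Thus, including single edges,

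$$\mathbb E(M_B\mid z_i)=0\qquad\text{for every node $i$ of a block with }|B|\le\ell. \tag{S.7}$$

*Step 3: size bounds.* Let $w_i=1$ if node $i$ is marked and $w_i=\pi$ otherwise. Then $\mathbb Ew_i\le2\pi$ and $|W_{ij}|\le2\delta w_iw_j$. We claim that every block with $3\le|B|\le2t+1$ satisfies

$$|\kappa_B(z)|+|M_B(z)|\le C\delta^{v(B)}\prod_{i\in V(B)}w_i . \tag{S.8}$$

Argue by induction, and consider a partition contributing to $M'_B$. Each node receives at least one factor $w_i\le1$. A node lying in a part with several edges also receives a factor $\delta$ from that part. Each remaining node is an end of at least two single-edge parts. There are therefore at least as many single-edge parts as remaining nodes, and each supplies a factor $2\delta$. This proves the bound for $M'_B$.

Taking expectations, the second rule gives a value $O(\delta^{v(B)}\pi^{v(B)-1})$, and the third gives $O(\delta^{v(B)}\pi^{v(B)})$. This proves (S.8).

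*Step 4: realization.* Recall that $\delta\pi\asymp\rho/\sqrt n$, and that $v(B)\le|B|$ for a block with several edges. By (S.8), for $|B|\ge2$,

$$|\kappa_B(z)|/\sigma_B\le C\max(\rho^\ell/k,\ \rho^t/n)\le Cn^{-\varepsilon}.$$

For each $z$, apply Theorem 3 to these cumulants, with first cumulants zero and with $\varepsilon/2$ in place of $\varepsilon$. This gives an array $Y$ bounded by $b$.

Put $X_e=W_e$ if both ends of $e$ are marked, and $X_e=Y_e$ otherwise. An edge of the first kind lies in no larger set with nonzero $\kappa_B(z)$, and $W_e=0$ on edges of the second kind. Hence $\mathbb E(X^S\mid z)=M_S(z)+O(n^{-N})$. The array $X$ is admissible and retains the core.

*Step 5: properties of $\mu_S$.* Every part with a nonzero cumulant lies inside one maximal block of $S$. Thus $M_S$ is the product of the $M_B$ over the maximal blocks. Multiplicativity follows from independence of the states. If a leaf block has at most $\ell$ edges, integrate out its unshared nodes and use (S.7). Together with the third rule, this proves (a). Taking expectations in (S.8) proves (b).

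For (c), write $v=v(S)$. By (a), no leaf block is a single edge, so at least two maximal blocks are 2-connected. We have $\sum_B\{v(B)-1\}=v-1$. A single edge supplies $v(B)-1$ edges and that many factors $\delta$. A 2-connected block supplies at least $v(B)$ edges and $v(B)$ factors $\delta$. Hence $|S|\ge v+1$ and

$$|\mu_S|\le C\delta^{v+1}\pi^v\le C\sigma_S\rho^{v+1}/k .$$

In (d), $S$ is either a $(2t+1)$-cycle or a union of three internally disjoint paths between two nodes. The partition into single edges has expectation zero by (S.6). For the cycle, no other partition contributes.

For the three paths, any other contributing partition consists of a cycle formed by two paths and the single edges of the third. These single edges force both branch nodes to be marked. The cumulant of the cycle is then zero by the first rule. ∎

### S5. Proof of Lemma 3

Choose disjoint node sets $U_1,\dots,U_{2t}$ of size $q=\lfloor m/(2t)\rfloor$, indexed cyclically. Let $\Gamma$ be a $q\times q$ matrix of independent standard Gaussians. Its polar decomposition is $\Gamma=RO$, where $R=(\Gamma\Gamma^T)^{1/2}$ and $O$ is an independent Haar orthogonal matrix.

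Take mutually independent copies $R_a,O_a$, for $1\le a\le2t$, and put

$$\Gamma_a=O_a^TR_aO_{a+1},\qquad Z_a=\operatorname{sign}(\Gamma_a)\quad\text{entrywise}.$$

Place $Z_a$ between $U_a$ and $U_{a+1}$, and put zero elsewhere.

*Vanishing moments.* For $a<2t$, the matrix $\Gamma_a$ is standard Gaussian conditionally on $O_1,\dots,O_a,R_1,\dots,R_{a-1}$. By cyclic symmetry, any $2t-1$ of the $Z_a$ consist of jointly independent uniform signs. A set $S$ with nonzero moment must therefore meet all $2t$ matrices.

Multiplying $O_a$ on the right by a diagonal sign matrix preserves the law and changes the signs of all entries at the chosen nodes. So all degrees in $S$ are even. The supporting graph is bipartite, and hence $|S|$ is even. If $|S|\le2t+1$, then $S$ has exactly one edge in each matrix and is a $2t$-cycle. The moments of these cycles sum to $\mathbb E\operatorname{tr}(Z_1\cdots Z_{2t})$.

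*The cycle sum.* The kernel $\Psi(O,O')=\mathbb E_R\operatorname{sign}(O^TRO')$ satisfies $\Psi(O',O)=\Psi(O,O')^T$. It defines a self-adjoint Hilbert–Schmidt operator $\mathcal K$ on square-integrable $\mathbb R^q$-valued functions on the orthogonal group. The functions $f_j(O)=O^Te_j$, $1\le j\le q$, are orthonormal. By Jensen's inequality,

$$\mathbb E\operatorname{tr}(Z_1\cdots Z_{2t})=\operatorname{tr}\mathcal K^{2t}\ge q\Big(\frac1q\sum_j\langle f_j,\mathcal Kf_j\rangle\Big)^{2t}. \tag{S.9}$$

Write $\Gamma_1=PQ$, where $P=O_1^TR_1O_1$ and $Q=O_1^TO_2$ is Haar and independent of $P$. By rotational invariance of each column of $Q$,

$$\sum_j\langle f_j,\mathcal Kf_j\rangle=\sum_{i,j}\mathbb E\{\operatorname{sign}((PQ)_{ij})\,Q_{ij}\}=q\,\mathbb E|Q_{11}|\sum_i\mathbb E\frac{P_{ii}}{\sqrt{(P^2)_{ii}}}.$$

Here $\mathbb E|Q_{11}|\ge(3q)^{-1/2}$. Hölder's inequality for the spectral measure of $P$ at $e_i$ gives

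$$\frac{P_{ii}}{\sqrt{(P^2)_{ii}}}\ge\frac{(P^2)_{ii}}{\sqrt{(P^4)_{ii}}}.$$

Since $P^2=\Gamma_1\Gamma_1^T$, the numerator on the right is chi-squared with $q$ degrees of freedom, and $\mathbb E(P^4)_{ii}=2q^2+q$. For large $q$, the ratio therefore exceeds a positive constant with probability at least $1/2$. Thus $\sum_j\langle f_j,\mathcal Kf_j\rangle\ge cq^{3/2}$, and (S.9) is at least $cq^{t+1}$.

Multiply the array by $\min(p,1-p)$ to make it admissible. Then multiply $Z_1$ by a suitable number in $[-1,1]$ to make the cycle sum equal to $x$. ∎

### S6. Proof of Lemma 4

Permute the nodes of $X$ uniformly. Given the result, draw independent indicators $A_e\sim\text{Bernoulli}(p+X_e)$, and call their unconditional law $\mathbb P$. Then

$$\eta_S:=\mathbb E\prod_{e\in S}(A_e-p)=O(n^{-2D-1}),\qquad 1\le|S|\le D .$$

If $\delta'=1-p$, a core becomes a clique. Otherwise $\delta'=2\delta$, and by Chebyshev's inequality its density is below $\gamma$ with probability $O\{(k\delta)^{-2}\}=O(1/n)$.

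Let $\nu_S$ have density $1-\operatorname{sign}(\eta_S)\prod_{e\in S}(A_e-p)$ with respect to the Erdős–Rényi law. This is a probability law. Its centered moment on $S$ is $-\operatorname{sign}(\eta_S)\{p(1-p)\}^{|S|}$, and its centered moments on all other nonempty sets vanish. The measure

$$\mathbb P+\sum_{1\le|S|\le D}\frac{|\eta_S|}{\{p(1-p)\}^{|S|}}\,\nu_S$$

has mass $1+O(1/n)$, and all its centered moments on $1,\dots,D$ distinct edges vanish. For binary variables, this says that the normalized measure belongs to $\mathcal N_D$. It dominates $\{1-O(1/n)\}\mathbb P$. ∎

### S7. Lower bounds in Theorems 1 and 2

Throughout this section take $N=4t+3$.

*Theorem 1.* Decreasing $\varepsilon$, we may assume that $\varepsilon<1/t$. We first reduce to $\Delta\le C_0$ for a large constant $C_0$.

If $\Delta>C_0$, increase $\gamma$ continuously, and then increase $k$ if $\gamma$ reaches 1, until $\Delta$ is first at most $C_0$. This can only decrease $\alpha_d$, and the final value of $\Delta$ is at least $4^{-t}C_0$. For $C_0$ large, we still have $k\le cn$ and $\min(1,c\Delta)=1$.

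When $\Delta\le C_0$, we have $k^2\ge cn^{1+1/t}$, so $n^{1+\varepsilon}/k^2<1$. By (2.1), the hypothesis of the theorem now gives

$$\rho\ge cn^{1/(2t)},\qquad \rho^t\le n^{-\varepsilon/2}k .$$

Lemma 2 therefore applies with $\ell=t$. Follow Algorithm 1 with $\tau=\min(1,c_1\Delta)$, where $c_1\le1$ is a small constant chosen independently of $C_0$.

An edge set with at most $2t+1$ edges that is not a block has a leaf block with at most $t$ edges. By (a) and (d), $\mu_S$ is supported on blocks with more than $t$ edges. Each of these is either a $2t$-cycle or has at most $2t-1$ nodes. In the latter case, (b) gives

$$\tau|\mu_S|/\sigma_S\le C\Delta\rho^{2t-1}/n=C/\rho .$$

Theorem 3 thus provides an admissible array on $V_2$ with target cumulants $-\tau\mu_S$ on the corresponding sets, and zero elsewhere. No set of at most $2t+1$ edges contains two disjoint sets of more than $t$ edges. The target moments therefore equal the target cumulants.

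By (b), the $2t$-cycles in $V_1$ contribute a total of absolute value at most $C\tau\rho^{2t}n^t\le Cc_1n^{t+1}$. For $c_1$ small, Lemma 3 cancels this total on $V_3$. When $t=1$ there are no such cycles, and we use the zero array on $V_3$.

Now sum the moments over the copies of a fixed graph with at most $2t+1$ edges.

- A copy using an edge outside the three parts contributes zero.
- A copy with edges in several parts has between 1 and $t$ edges in one of them. By independence, it contributes $O(n^{-N})$.
- The copies lying within single parts cancel, up to $O(n^{-N})$ per copy.

Lemma 4 with $D=2t+1\ge d$ gives $\alpha_d\ge\{1-o(1)\}\tau$. ∎

*Theorem 2, first lower bound.* Here $d=2t$ and $n^{\varepsilon-1}\le\Delta\le1$. Thus $\rho\ge1$, $k\ge\sqrt n$ and $\rho^t\le n^{1-\varepsilon/2}$. It follows that $\rho^{t/2}\le n^{-\varepsilon/4}k$, so Lemma 2 applies with $\ell=t/2$.

By (a), $\mu_S=0$ whenever $|S|\le t$. By multiplicativity, $\mu_S=0$ also for disconnected sets with at most $2t$ edges. Take

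$$\tau=2n^{-\varepsilon}\Delta k/n=2n^{-\varepsilon}k/\rho^{2t}.$$

By (b) and (c), $\tau|\mu_S|\le Cn^{-\varepsilon}\sigma_S$ for all $|S|\le2t$. Theorem 3 now cancels all the moments on $V_2$, and we use the zero array on $V_3$. The preceding argument with $D=2t$ gives $\alpha_d\ge\tau/2$.

*Theorem 2, second lower bound.* Use the uncorrected array $W$ from Step 1 of Section S4. If $S$ has a node of degree one, then $\mathbb EW^S=0$. Otherwise $v(S)\le|S|\le2t$, and

$$|\mathbb EW^S|\le C(\delta\pi)^{v(S)}\le C\rho^{2t}n^{-v(S)/2}.$$

Take $\tau=2n^{-\varepsilon}\Delta/n=2n^{-\varepsilon}\rho^{-2t}$. The target moments $-\tau\,\mathbb EW^S/(1-\tau)$ vanish on single edges and are bounded by $Cn^{-\varepsilon}n^{-v(S)/2}$. Their cumulants obey the same bound, because $\sum_{B\in\mathcal P}v(B)\ge v(S)$ for every partition $\mathcal P$.

Since $n^{-v(S)/2}\le\sigma_S$, Theorem 3 realizes these moments, up to $n^{-N}$, by an admissible array $Y$. Use $W$ with probability $\tau$ and $Y$ otherwise. All moments of this mixture on $1,\dots,2t$ distinct edges are $O(n^{-N})$. Lemma 4 gives $\alpha_d\ge\tau/2$. ∎
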